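# Long Epochs Destabilize Variance-Reduced Matrix Sensing from Rank Four On

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether stochastic variance-reduced gradient descent (SVRG), applied to the factored formulation of noisy matrix sensing, removes the variance of its gradients. The answer depends on the rank. For Gaussian measurements and rank at most three, SVRG with a small step size $\eta$ converges locally to the least-squares estimator at a linear rate, for every epoch length. For rank at least five, and for rank four with singular values not all equal, there is a sharp critical epoch length $\log(1/\eta)/(\lambda\eta^2)$. Below it the algorithm converges locally. Above it, for all but an exponentially small set of step sizes, convergence has probability zero. One sufficiently long epoch can even return an accurate iterate to the error level of plain stochastic gradient descent. The constant $\lambda$ is a Lyapunov exponent along the rotations of the factors. For equal singular values it tends to $(r-4)\nu^2/(8b)$ as the sample grows, where $r$ is the rank, $\nu^2$ the noise variance and $b$ the batch size.

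## 1 Introduction

In matrix sensing one observes $y_j=\langle A_j,X^*\rangle+\epsilon_j$, $j\in[N]$, where $X^*\in\mathbb R^{d_1\times d_2}$ has rank $r$. Zhang, Wang and Gu (2017) split the observations into $n$ batches $I_i$ of size $b$ and run SVRG on $f=\frac1n\sum_i f_i$, where

$$f_i(Z)=\ell_i(UV^\top)+\tfrac18|U^\top U-V^\top V|^2,\qquad \ell_i(X)=\frac1{2b}\sum_{j\in I_i}(\langle A_j,X\rangle-y_j)^2,\qquad Z=[U;V].\tag{1.1}$$

Their Theorem 4.5 allows any sufficiently large epoch length $m$, and its contraction factor improves as $m$ grows. Its error bound, however, contains a term proportional to $\eta\nu^2/b$. Such a term is typical of plain stochastic gradient descent (SGD), and variance reduction is meant to eliminate it. This raises the following question.

*Does the algorithm converge exactly to the least-squares estimator for every epoch length, once the step size is small?*

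We show that it does in rank at most three, and that in general it does not from rank four on. We also find the epoch length at which convergence is lost, including the leading constant.

The cause is the symmetry $f_i(ZR)=f_i(Z)$ for orthogonal $R$. During an epoch the iterate can rotate relative to the snapshot. This leaves the loss unchanged, but it misaligns the stored gradients. The misalignment creates noise, which rotates the iterate further. We prove that the rotation grows like $\exp(\lambda\eta^2t)$ when $\lambda>0$, and that a fraction $\sqrt\eta$ of it leaks into the error. The next snapshot is taken at time $m/2$ on average, so the two effects balance when $\lambda\eta^2m=\log(1/\eta)$. The sign of $\lambda$ is a question about a diffusion on skew-symmetric matrices, which we settle for every rank and every spectrum.

Section 2 reviews related work and Section 3 recalls the algorithm. Section 4 states the results and Section 5 proves them. Section 6 concludes, and the appendices contain the technical lemmas.

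**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $\operatorname{sym}(M)=(M+M^\top)/2$, $a_+=\max\{a,0\}$, $d'=\max\{d_1,d_2\}$ and $\mathbb V=\mathbb R^{(d_1+d_2)\times r}$. The singular values of $X^*$ are $\sigma_1\ge\dots\ge\sigma_r>0$. Expectation given the past at step $t$ is $\mathbb E_t$.

## 2 Related Work

For strongly convex sums, SVRG with a small step converges for all long epochs (Johnson and Zhang, 2013; Allen-Zhu and Yuan, 2016). The objective (1.1) has a manifold of minimizers, and near it satisfies a Polyak–Łojasiewicz (PL) inequality. Analyses under that inequality restrict $m$ in terms of $\eta$; see Table 1. Those guarantees are nonasymptotic, whereas ours concern small steps near the solution. We know of no earlier result that locates the true limit on $m$ at a manifold of minimizers, or that shows a dependence on the rank.

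| Analysis | Setting | Epoch length | Conclusion |
|---|---|---|---|
| Johnson and Zhang (2013) | strongly convex | all large $m$ | linear convergence |
| Reddi et al. (2016) | PL | $O(\eta^{-3/2})$ | linear convergence |
| Li and Li (2022) | PL | $O(\eta^{-1})$ | linear convergence |
| Zhang et al. (2017) | matrix sensing | all large $m$ | error bound with a term $\propto\eta$ |
| This paper | $\lambda<0$ | all $m\ge2$ | local linear convergence |
| This paper | $\lambda>0$ | up to $(1-o(1))\frac{\log(1/\eta)}{\lambda\eta^2}$ | local linear convergence; threshold sharp |

Table 1: Epoch lengths covered by analyses of SVRG.

Several authors modify the stored gradient in problems with rotational symmetry. Shamir (2016) aligns the snapshot with the iterate in block PCA. Wang, Zhang and Gu (2017) store the gradient with respect to $X$ and multiply it by the current factors. They argue that this is essential for their statistical rate. Our lower bounds prove a separation between their estimator and the original one (Remark 4.9). Defazio and Bottou (2019) and Yin et al. (2023) observe experimentally that SVRG can fail to reduce variance in neural networks.

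We build on two known ideas. Motion along a manifold of minimizers on the time scale $\eta^{-2}$ was studied by Katzenberger (1991) and by Li, Wang and Arora (2022). Lyapunov exponents were used to decide the stability of SGD by Ziyin et al. (2023) and Chemnitz and Engel (2024). For equal singular values, our diffusion reduces to an isotropic matrix Brownian motion, whose exponents are classical (Le Jan, 1985; Newman, 1986). Unequal singular values break this isotropy.

## 3 The Algorithm

We study Algorithm 1 of Zhang et al. (2017) without modification. Their update omits the regularizer from the last two gradients below, where it cancels.

**Algorithm 1** (SVRG for matrix sensing)

1. **Input:** step size $\eta$, epoch length $m$, initial point $\tilde Z^0$.
2. For $s=1,2,\dots$, set $Z_0=\tilde Z=\tilde Z^{s-1}$.
3. For $t=0,\dots,m-1$, draw $i_t$ uniformly from $[n]$ and set
$$Z_{t+1}=Z_t-\eta\big(\nabla f_{i_t}(Z_t)-\nabla f_{i_t}(\tilde Z)+\nabla f(\tilde Z)\big).$$
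4. Draw $\tau$ uniformly from $\{0,\dots,m-1\}$ and set $\tilde Z^s=Z_\tau$.

## 4 Main Theory

Let $\hat X=\bar U\Sigma\bar V^\top$ be the SVD of a rank-$r$ minimizer of $\mathcal L=\frac1n\sum_i\ell_i$ over matrices of rank at most $r$. Put $\hat Z=[\hat U;\hat V]=[\bar U;\bar V]\Sigma^{1/2}$. Let $\mathcal M=\{\hat ZR:R\in O(r)\}$, and let $d(Z)$ be the distance from $Z$ to $\mathcal M$.

The tangent space of $\mathcal M$ at $\hat Z$ is $\mathcal K=\{\hat Z\Omega:\Omega^\top=-\Omega\}$. Let $P$ and $P_\perp$ be the orthogonal projections onto $\mathcal K$ and $\mathcal N=\mathcal K^\perp$. Let $\Pi$ project onto $\mathcal O=\{[Y_1;Y_2]:\bar U^\top Y_1=0,\ \bar V^\top Y_2=0\}\subset\mathcal N$. Finally, set

$$g_i=\nabla f_i(\hat Z),\qquad H=\nabla^2f(\hat Z),\qquad E_i=\nabla^2f_i(\hat Z)-H.$$

Differentiating $\nabla f_i(ZR)=\nabla f_i(Z)R$ gives $H\mathcal K=0$ and $E_i(\hat Z\Omega)=g_i\Omega$.

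**Assumption 4.1.** For some $\mu>0$, $H\succeq\mu I$ on $\mathcal N$.

**Assumption 4.2.** (a) The $g_i$ span $\{[G\hat V;G^\top\hat U]:G\in\mathbb R^{d_1\times d_2}\}$. (b) For each $v\ne0$ in $\mathbb V$, the vectors $\Pi E_iv$ span a space of dimension at least three.

The second assumption is a genericity condition. We verify both for Gaussian data in Theorem 4.7.

**Definition 4.3.** Let $\beta_i$ be independent Brownian motions. We denote by $\lambda$ the top Lyapunov exponent of the restriction to $\mathcal K$ of the Itô equation

$$dv=n^{-1/2}\textstyle\sum_iPE_iv\,d\beta_i.\tag{4.1}$$

For $r=1$ we set $\lambda=-\infty$. Algorithm 1 is *locally convergent* if, for some $\rho<1$, the probability that $d(\tilde Z^s)=O(\rho^s)$ tends to one as $d(\tilde Z^0)\to0$.

**Theorem 4.4** (Critical epoch length). Suppose Assumption 4.1 holds.

(a) For each $\lambda'>\lambda$ there is $\eta_0>0$ such that Algorithm 1 is locally convergent whenever $\eta\le\eta_0$, $m\ge2$ and $\lambda'\eta^2m\le\log(1/\eta)$. In particular, if $\lambda<0$, every $m\ge2$ is allowed.

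(b) Suppose also that Assumption 4.2 holds and $0<\lambda'<\lambda$. Let $h$ be sufficiently small, let $\tilde Z^0\notin\mathcal M$, and let
$$\frac{\log(1/h)}{\lambda'h^2}\le m\le\exp(h^{-1/2}).$$
Then $\mathbb P(d(\tilde Z^s)\to0)=0$ for every $\eta\in[h,2h]$ outside a set of Lebesgue measure at most $\exp(-h^{-1/20})$.

The next theorem measures the failure. Its lower bound has the order $\eta$ of the squared error of constant-step SGD.

**Theorem 4.5** (Return of the noise floor). Suppose Assumptions 4.1 and 4.2 hold and $\lambda>0$. For each $\gamma>0$ there are $c,C>0$ such that the following holds for all small $\eta$. If $0<d(\tilde Z^0)\le\sqrt\eta$, $|\Pi\tilde Z^0|\ge\gamma\,d(\tilde Z^0)$ and
$$C\eta^{-2}\log\big(1/d(\tilde Z^0)\big)\le m\le\exp(\eta^{-1/2}),$$
then $\mathbb P\big(d(\tilde Z^1)^2\ge c\eta\big)\ge c$.

It remains to determine the sign of $\lambda$. Given $\sigma\in(0,\infty)^r$, let $a_{jk}=\sigma_j/(\sigma_j+\sigma_k)$. For a skew-symmetric $T$ and a symmetric $W$, define

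$$J_{jk}=a_{jk}T_{jk},\qquad B(W)T=WJ-J^\top W.\tag{4.2}$$

Let $\Lambda(\sigma)$ be the top Lyapunov exponent of $dT=B(dW)T$, where $W$ is a standard Brownian motion in the space of symmetric matrices with the Frobenius inner product.

**Theorem 4.6** (Rank threshold). For every $\sigma$:

(a) If $r\in\{2,3\}$, then $\Lambda(\sigma)<0$.

(b) If $r\ge4$, then $(r-4)/8\le\Lambda(\sigma)\le r/4$. If $r=4$, then $\Lambda(\sigma)>0$ unless all $\sigma_j$ are equal.

(c) If $r\ge2$ and all $\sigma_j$ are equal, then $\Lambda(\sigma)=(r-4)/8$.

**Theorem 4.7** (Gaussian measurements). Let the $A_j$ have independent $N(0,1)$ entries, and let the $\epsilon_j$ be independent $N(0,\nu^2)$ variables, independent of the $A_j$, with $\nu>0$. Suppose $\min\{d_1,d_2\}\ge r+3$, $b\ge1$ and

$$n\ge Cr(d'+r\log r),\qquad N\ge Cr(d'+\log n)\nu^2/\sigma_r^2.$$

For a sufficiently large absolute constant $C$, the following hold with probability $1-O(1/n)$. The estimator $\hat X$ is unique and has rank $r$, and Assumption 4.1 holds. If $r\ge2$, Assumption 4.2 holds. If $r\ge5$, then

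$$\frac{(r-4)\nu^2}{16b}\le\lambda\le\frac{r\nu^2}{3b}.$$

Moreover, for $r\ge2$ and $\epsilon>0$, we have $|b\lambda/\nu^2-\Lambda(\sigma)|\le\epsilon$ with probability $1-O(1/n)$, provided $C$ is large in terms of $\epsilon$ and $\sigma/\sigma_r$.

**Remark 4.8.** Together these theorems give the dichotomy stated in the abstract. For $r\ge5$ equal singular values and large $n$, the critical epoch length is approximately
$$\frac{8b\log(1/\eta)}{(r-4)\nu^2\eta^2}.$$
For $b=1$, $\nu=O(\sigma_r)$ and $r\log r=O(d')$, the dichotomy already holds at the optimal sample size $N\asymp rd'$. More data do not remove it.

**Remark 4.9.** Consider instead the gradient estimator of Wang et al. (2017). Its noise near $\mathcal M$ is $O(d(Z_t)+d(\tilde Z))$, regardless of rotation. The bound in Lemma 5.3(a) below then holds for all $t\ge1$, by the same induction. Lemma 5.1(a) shows that this variant, with small steps, is locally convergent for every rank and every $m\ge2$.

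## 5 Proofs of the Main Theory

In Sections 5.1 and 5.2 and in the lemmas, the data are fixed and $\eta$ is small. Constants may depend on the data, but not on $\eta$, $m$ or the snapshot.

The algorithm commutes with rotations, so we may write a snapshot near $\mathcal M$ as $\tilde Z=\hat Z+e$ with $e\in\mathcal N$. The linearized epoch is

$$z_0=e,\qquad z_{t+1}=z_t-\eta Hz_t-\eta E_{i_t}(z_t-e).\tag{5.1}$$

Define linear maps on $\mathcal N$ by $M_te=P_\perp z_t$, and put $M=M_\tau$.

**Lemma 5.1** (Linearization). (a) If $\mathbb E\log|Me|<0$ for every unit $e$, then Algorithm 1 is locally convergent.

(b) Suppose $M$ is always invertible. Suppose that for some $S$, independent copies of $M$ satisfy $\mathbb E\log|M^{(S)}\cdots M^{(1)}e|>0$ for every unit $e$. Then, almost surely, $d(\tilde Z^s)\to0$ only if some $\tilde Z^s$ lies in $\mathcal M$.

We split an iterate into its error $x_t$ and its offset $v_t$ from the snapshot. For (5.1), put $x_t=P_\perp z_t$ and $v_t=Pz_t-e$. For Algorithm 1, let $\pi$ be the nearest-point projection onto $\mathcal M$, and put $x_t=Z_t-\pi(Z_t)$ and $v_t=\pi(Z_t)-\tilde Z$. In both cases $|v_t|\ge|e|$.

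Let $q_t=|x_t|^2/|v_t|^2$, and let $\theta$ be the first time that $q_t>4$. For Algorithm 1 we assume $|e|\le\rho_0/2$ and also stop when $|x_t|>\rho_0$, where $\rho_0$ is a small constant. The generator of (4.1) is
$$\mathcal G\phi(v)=\frac1{2n}\sum_i\nabla^2\phi(v)[PE_iv,PE_iv].$$

**Lemma 5.2** (Slow motion). Let $e\ne0$ and $m\le\exp(2\eta^{-1/2})$. For both processes:

(a) $\mathbb P(\theta\le m)\le e^{-c/\eta}$, and $\sum_{j<t}\mathbb E[q_j;\,j<\theta]\le C(\eta^{-1}+\eta t)$.

(b) If $\|\nabla^j\phi(v)\|\le C|v|^{-j}$ for $j=1,2,3$, then for $t<\theta$,
$$\mathbb E_t\phi(v_{t+1})-\phi(v_t)=\eta^2\mathcal G\phi(v_t)+O(\eta^3+\eta^2\sqrt{q_t})+O\big((\eta^2+\eta q_t)|v_t|\big).$$
The last term is absent for (5.1).

(c) For Algorithm 1 with $|e|\le\sqrt\eta$, we have $\mathbb E[|x_t|^4;\,t<\theta]\le C\eta^2$.

**Lemma 5.3** (Fast motion). Consider (5.1), and let $k=\lceil\eta^{-11/10}\rceil$.

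(a) $\mathbb E|M_te|^2\le(1-\eta\mu)|e|^2$ for $1\le t\le\eta^{-2}$.

(b) $\mathbb E_t|x_{t+k}|^2\le C\eta(|v_t|^2+|x_t|^2)$.

(c) Under Assumption 4.2(b), if $q_t\le4$ and $u\ge\eta^{2/5}$, then $\mathbb P_t\big(|\Pi x_{t+k}|\le u\sqrt\eta\,|v_t|\big)\le Cu^3$.

Call $\Phi$ *logarithmic* if it is smooth away from $0$ and $\Phi(av)=\Phi(v)+\log|a|$. Then $\Phi(v)=\log|v|+O(1)$, and $\Phi$ satisfies the derivative bounds in Lemma 5.2(b).

**Lemma 5.4** (Motion along the rotations). (a) In suitable coordinates on $\mathcal K$, the operator $PE_i$ is $B(W_i)$. Here $W_i=\operatorname{sym}(\bar U^\top\nabla\ell_i(\hat X)\bar V)$, and $B$ is formed from the singular values of $\hat X$.

(b) The operators $B(W)$, with $W$ symmetric, have no common nontrivial invariant subspace.

(c) Suppose Assumption 4.2(a) holds and $\lambda>0$. For any $\gamma,\epsilon>0$ there is a logarithmic $\Phi$ on $\mathbb V$ with $\mathcal G\Phi\ge\lambda-\epsilon$ on the cone $\mathcal C_\gamma=\{v:|\Pi v|\ge\gamma|P_\perp v|\}$.

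### 5.1 Proof of Theorem 4.4

*Proof of (a).* We verify the hypothesis of Lemma 5.1(a). For $m\le\eta^{-2}$ it follows from Lemma 5.3(a) and Jensen's inequality. So let $m>\eta^{-2}$.

Choose a nonzero $a\in(\lambda,\lambda')$, negative if $\lambda<0$. Lemma B.1 gives a logarithmic $\Phi$ on $\mathcal K$ with $\mathcal G\Phi<a$. Let $F=e^\Phi$ and $F(0)=0$. For small $p\in(0,1)$,
$$\mathcal GF^p=pF^p(\mathcal G\Phi+O(p))<paF^p.$$
With $x=P_\perp z$, define
$$\mathcal V(z)=\big(F(Pz)^4+|x|^4+|e|^4\big)^{p/4}\asymp(|z|+|e|)^p.$$
This function is $C^3$, and Taylor's formula gives
$$\mathbb E_t\mathcal V(z_{t+1})-\mathcal V(z_t)=-\eta p\,\mathcal V^{1-4/p}|x_t|^2\langle x_t,Hx_t\rangle+\eta^2\mathcal R(z_t,e)+O(\eta^3\mathcal V).$$
Here $\mathcal R$ is continuous, is homogeneous of degree $p$, and equals $\mathcal GF^p$ when $x=e=0$.

Fix a small $\delta>0$ and distinguish three cases.

- If $|x|,|e|\le\delta|z|$, the drift is at most $pa\eta^2\mathcal V$ by continuity.
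- If $|e|\le\delta|z|<|x|$, the first term dominates and the drift is at most $-c\eta\mathcal V$.
- If $|e|>\delta|z|$, the drift is at most $C\eta^2|e|^p$.

For $r=1$ the first case does not occur. In all cases,
$$\mathbb E_t\mathcal V(z_{t+1})\le(1+pa\eta^2)\mathcal V(z_t)+C\eta^2|e|^p.$$
For unit $e$ this gives $\mathbb E\mathcal V(z_t)\le C\exp(pa_+\eta^2t)$. By Lemma 5.3(b) and Jensen's inequality, for $t\ge k$,
$$\mathbb E\log|M_te|\le\tfrac1p\log\mathbb E|x_t|^p\le C-\tfrac12\log(1/\eta)+a_+\eta^2t.$$
For $t<k$ the left side is nonpositive by Lemma 5.3(a). Averaging over $\tau$ gives
$$\mathbb E\log|Me|\le C-\tfrac12\log(1/\eta)+\tfrac12a_+\eta^2m,$$
which is negative for small $\eta$. ∎

*Proof of (b).* All $o(\cdot)$ terms refer to $h\to0$ and are uniform in $e$ and $m$. Note that $\eta^2m\to\infty$.

**Step 1: excluding nearly singular epochs.** Fix the indices $i_t$. Then $M_t$ is a polynomial in $\eta$, equals $I$ at $\eta=0$, and satisfies $\|M_t\|\le e^{C|\eta|t}$ for complex $\eta$. Hence $\log\|M_t^{-1}\|\le Cht-\log|\det M_t|$ on $[h,2h]$.

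Put $G=(\log\|M_\tau^{-1}\|)_+/(h\tau)$, with $G=0$ if $\tau=0$. Lemma B.2, applied to $\det M_\tau$, gives $\int_h^{2h}e^{cG}d\eta\le Ch$ for every realization. By Fubini's theorem and Markov's inequality, $\mathbb Ee^{cG}\le\exp(h^{-1/20})$ outside a set of step sizes of the stated measure. For the remaining $\eta$, $M$ is always invertible and $\|G\|_{12}\le Ch^{-1/20}$.

Next, for any realization, $|\tilde Z^s\tilde Z^{s\top}-\hat Z\hat Z^\top|^2$ is a polynomial in $\eta$ that is nonzero at $\eta=0$. After removing countably many more step sizes, no snapshot lies in $\mathcal M$. It remains to verify the hypothesis of Lemma 5.1(b).

**Step 2: growth of the offset.** Let $|e|=1$, and fix $\gamma,\epsilon>0$. We have $0\le\log|v_t|\le C\eta t$. If $|\Pi e|\ge\gamma$, then $v_t\in\mathcal C_\gamma$ for all $t$, because $P_\perp v_t=-e$.

Apply Lemma 5.2(b) to the function $\Phi$ of Lemma 5.4(c), and sum up to $t\wedge\theta$. By Lemma 5.2(a) and Cauchy–Schwarz, the errors total $O(\sqrt\eta(1+\eta^2t))$. The event $\theta\le t$ contributes $O(me^{-c/\eta})=o(1)$. Therefore

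$$\mathbb E[\log|v_t|;\,\theta>t]\ge\big((\lambda-2\epsilon)\eta^2t-C\big)\mathbf 1\{|\Pi e|\ge\gamma\}.\tag{5.2}$$

**Step 3: transfer to the error.** Let $\mathcal B$ be the event that $\tau\ge k$ and either $\theta\le\tau-k$ or $|x_\tau|<\eta^{9/10}|v_{\tau-k}|$. Lemmas 5.2(a) and 5.3(c) give $\mathbb P(\mathcal B)\le C\eta^{6/5}$. On $\{\tau\ge k\}\setminus\mathcal B$, write
$$\log|Me|=\log|v_{\tau-k}|-\tfrac12\log(1/\eta)+\log\frac{|x_\tau|}{\sqrt\eta\,|v_{\tau-k}|}.$$
Integrating the tail bound of Lemma 5.3(c) shows that the last term contributes at least $-C$ to the expectation.

Elsewhere we use $\log|Me|\ge-h\tau G$ and Hölder's inequality. The loss on $\mathcal B$, including the part of (5.2) that lies there, is at most
$$Chm\,\mathbb P(\mathcal B)^{11/12}h^{-1/20}\le Ch^{41/20}m=o(\eta^2m).$$
The loss on $\{\tau<k\}$ is at most $Chk(k/m)^{11/12}h^{-1/20}=o(1)$. Thus

$$\mathbb E\log|Me|\ge-\tfrac12\log(1/\eta)+\tfrac12(\lambda-2\epsilon)\eta^2m\,\mathbf 1\{|\Pi e|\ge\gamma\}-o(\eta^2m).\tag{5.3}$$

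**Step 4: iteration.** Suppose $\tau\ge k$ and $|\Pi Me|<\gamma|Me|$. Then either $|\Pi x_\tau|\le\sqrt{\gamma\eta}\,|v_{\tau-k}|$ or $|x_\tau|\ge\sqrt{\eta/\gamma}\,|v_{\tau-k}|$. By Lemmas 5.2(a) and 5.3(b,c),
$$\mathbb P(|\Pi Me|<\gamma|Me|)\le C\gamma^{3/2}+C\gamma+o(1),$$
with $C$ independent of $\gamma$. Choose $\gamma$ so that this is at most $\epsilon$ for small $h$.

The indicator in (5.3) then equals one with probability at least $1-\epsilon$ in every epoch after the first. Since $\log(1/\eta)\le\lambda'\eta^2m$,
$$\mathbb E\log|M^{(S)}\cdots M^{(1)}e|\ge\tfrac12\eta^2m\big[(S-1)(1-\epsilon)(\lambda-2\epsilon)-S\lambda'-o(1)\big].$$
This is positive for small $\epsilon$, large $S$ and small $h$. ∎

### 5.2 Proof of Theorem 4.5

For a process $Y$, write $\overline Y=\frac1m\sum_{t<m}\mathbb E[Y_t;\,t<\theta]$. Lemma 5.2(a) gives $\overline q\le C\eta$ and $\overline 1=1-o(1)$.

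We first show that the iterate spends a fixed fraction of the epoch at a fixed offset from the snapshot. Take $\Phi$ from Lemma 5.4(c) with $\epsilon=\lambda/4$. The vector $v_t$ is within $O(|v_t|^2)$ of $Pv_t-e\in\mathcal C_\gamma$. Hence $\mathcal G\Phi(v_t)\ge\lambda/2$ when $|v_t|$ is small.

Let $\chi$ be smooth and nondecreasing, with $\chi(u)=u$ for $u\le0$ and $\chi$ constant for $u\ge1$. For small $\rho$, apply Lemma 5.2(b) to $\phi=\chi(\Phi-\log\rho)$. Its derivative bounds do not depend on $\rho$, and it is constant for $|v|\ge C\rho$. Summing up to $m\wedge\theta$ gives
$$\frac{\log(1/|e|)+C}{\eta^2m}\ge\frac\lambda2\,\overline 1-C\,\overline{\mathbf 1\{\Phi(v)>\log\rho\}}-C(\sqrt\eta+\rho),$$
with $C$ independent of $\rho$. Take $\rho$ small and the constant in the lower bound on $m$ large. We obtain $\overline{\mathbf 1\{|v|\ge c_1\}}\ge c_1$ for some $c_1>0$.

We now show that this offset produces noise. Write a step as $-\eta(\nabla f(Z_t)+\zeta_{i_t})$, where
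$$\zeta_i=\nabla(f_i-f)(Z_t)-\nabla(f_i-f)(\tilde Z).\tag{5.4}$$
If $\pi(Z_t)=\hat ZR$, then $\Pi\zeta_i=(\Pi g_i)(R-I)+O(|x_t|+|e|)$. By Assumption 4.2(a) the $\Pi g_i$ span $\mathcal O$, so $\frac1n\sum_i|(\Pi g_i)(R-I)|^2\ge c|R-I|^2$. Also $|\Pi Z_t|\le|x_t|$ and $|\nabla f(Z_t)|\le C|x_t|$. Consequently, for $t<\theta$,
$$\mathbb E_t|\Pi Z_{t+1}|^2\ge|\Pi Z_t|^2-C\eta|x_t|^2+c\eta^2\mathbf 1\{|v_t|\ge c_1\}-C\eta^3.$$
Since $|\Pi Z_{m\wedge\theta}|$ is bounded and $1/m=o(\eta^2)$, summation gives $\overline{|x|^2}\ge c\eta$. Lemma 5.2(c) gives $\overline{|x|^4}\le C\eta^2$. The Paley–Zygmund inequality, applied to $|x_\tau|^2\mathbf 1\{\tau<\theta\}$, completes the proof. ∎

### 5.3 Proof of Theorem 4.6

In this subsection $W$ is a standard Gaussian symmetric matrix. Its diagonal entries have variance $1$ and its off-diagonal entries have variance $1/2$. The drift of $\log|T|$ at a unit $T$ is
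$$Q(T)=\tfrac12\mathbb E|B(W)T|^2-\mathbb E\langle T,B(W)T\rangle^2.$$
By Lemmas 5.4(b) and B.1, $\Lambda=\int Q\,d\varpi$ for any stationary law $\varpi$ of the direction of $T$. The same holds with the drift of any other logarithmic function in place of $Q$.

Using $\mathbb E\,WMW=\frac12(M^\top+(\operatorname{tr}M)I)$ and $\operatorname{tr}J=0$, we obtain

$$\mathbb E|B(W)T|^2=r|J|^2,\qquad \mathbb E\langle T,B(W)T\rangle^2=4|\operatorname{sym}(TJ^\top)|^2\le4\|T\|^2|J|^2\le2|J|^2.\tag{5.5}$$

The last step holds because the singular values of a skew-symmetric matrix come in pairs. Since $a_{jk}+a_{kj}=1$, we have $\frac14\le|J|^2\le\frac12$. Thus $(r-4)/8\le Q\le r/4$ for $r\ge4$.

**Equal singular values.** Here $J=T/2$. By Itô's formula, $T_t=e^{t/8}F_tT_0F_t^\top$, where $dF=\frac12dW\,F$ and $F_0=I$. So rank two is preserved. For a unit $T$ of rank two, $Q=r/8-|TT^\top|^2=(r-4)/8$. This proves (c).

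**Rank four.** Suppose $\Lambda=0$, and let $\mathcal S$ be the closed cone over the support of $\varpi$. Since $Q\ge0$, it vanishes on $\mathcal S$. Equality in (5.5) forces each nonzero $T\in\mathcal S$ to have rank two. Hence its Pfaffian $T_{12}T_{34}-T_{13}T_{24}+T_{14}T_{23}$ is zero.

By the support theorem of Stroock and Varadhan (1972), applied with large controls over short times, $\mathcal S$ is invariant under $\exp B(W)$ for every symmetric $W$. Its span is then the whole space by Lemma 5.4(b), so some $T\in\mathcal S$ has $T_{12}\ne0$. For $W=\operatorname{diag}(1,1,0,0)$, the operator $B(W)$ is diagonal, with simple top eigenvalue on the coordinate $T_{12}$. It follows that $\mathcal S$ contains the matrix $T^0$ with $T^0_{12}=1$ and all other upper entries zero.

Now let $W$ have entries $W_{13}=W_{31}=W_{24}=W_{42}=1$ and zeros elsewhere. Along $\exp(tB(W))T^0$, we have $T_{13}=T_{24}=0$, and to leading order
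$$T_{14}=a_{21}t,\qquad T_{23}=-a_{12}t,\qquad T_{34}=\tfrac12(a_{14}a_{21}+a_{23}a_{12})t^2.$$
The Pfaffian is therefore
$$\tfrac12t^2\big[a_{21}(a_{14}-a_{12})+a_{12}(a_{23}-a_{21})\big]+O(t^3).$$
With the $\sigma_j$ in decreasing order, both differences are nonnegative. They vanish only if $\sigma_2=\sigma_4$ and $\sigma_1=\sigma_3$, that is, only if all $\sigma_j$ are equal. This proves (b).

**Rank two.** The equation is scalar, and $\Lambda=-\frac12(a_{12}^2+a_{21}^2)<0$.

**Rank three.** Here $Q$ can be positive, so we compare two norms. The entries $12$, $13$ and $23$ of $B(W)T$ are

$$\begin{aligned}
&(a_{12}W_{11}+a_{21}W_{22})T_{12}+a_{31}W_{23}T_{13}-a_{32}W_{13}T_{23},\\
&(a_{13}W_{11}+a_{31}W_{33})T_{13}+a_{21}W_{23}T_{12}+a_{23}W_{12}T_{23},\\
&(a_{23}W_{22}+a_{32}W_{33})T_{23}-a_{12}W_{13}T_{12}+a_{13}W_{12}T_{13}.
\end{aligned}$$

Put $\alpha=a_{12}-a_{21}$, $\beta=a_{23}-a_{32}$ and $\gamma=a_{13}-a_{31}$, so that $0\le\alpha,\beta\le\gamma<1$. Put $s=(1+\alpha^2)/2$.

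For $\omega\ge1$, let $Q_\omega$ be the drift of $\frac12\log(\omega T_{12}^2+T_{13}^2+T_{23}^2)$. View it as a function of $p=(p_1,p_2,p_3)$, the vector $(\omega T_{12}^2,T_{13}^2,T_{23}^2)$ normalized to have sum one. With $t=1-1/\omega$, the three entries above give

$$\begin{aligned}
4Q_1(p)={}&-sp_1^2-\tfrac{1+\gamma^2}2p_2^2-\tfrac{1+\beta^2}2p_3^2+(\alpha^2+\beta^2+3\alpha\beta-1)p_1p_3\\
&-(1+3\alpha\gamma-\alpha^2-\gamma^2)p_1p_2-(1+3\beta\gamma-\beta^2-\gamma^2)p_2p_3,\\
4Q_\omega(p)={}&4Q_1(p)+(\omega-1)(a_{31}^2p_2+a_{32}^2p_3)(p_2+p_3-p_1)-tp_1\big(sp_1+\alpha(p_2-p_3)\big).
\end{aligned}$$

The two parentheses in the second line are concave in $\gamma$. Checking the endpoints shows that they are at least $2\alpha$ and $2\beta$, respectively. The coefficient of $p_1p_3$ is at most $s(\beta^2+3\beta)$, because the difference equals $\frac32\beta(1-\alpha)^2+(1-\alpha^2)(1-\beta^2/2)$. Hence

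$$4Q_1(p)\le-sp_1^2+s(\beta^2+3\beta)p_1p_3-\beta(1-p_1)^2,\tag{5.6}$$

with strict inequality unless $p_1=1$. If $\beta\le1/3$, then $(\beta^2+3\beta)^2\le4\beta$. Since $s\le1$ and $p_3\le1-p_1$, this gives $Q_1<0$ everywhere, so $\Lambda<0$.

Let $\beta>1/3$, and suppose that $\Lambda\ge0$. Choose $\omega=(\sigma_2/\sigma_3)^2=(1+\beta)^2/(1-\beta)^2$. Then $(\omega-1)a_{31}^2\le(\omega-1)a_{32}^2=\beta$. Let $\xi$ and $\xi'$ be the values of $p_1$ for the weights $1$ and $\omega$, and let $D=\beta^2+2\beta+t$. From (5.6) and $\alpha\le s\le1$,

$$4Q_1\le s\beta\big(6\xi(1-\xi)-1\big),\qquad 4Q_\omega\le s\big(D\xi'-(D+1+t)\xi'^2\big).$$

Both left sides have nonnegative mean under $\varpi$. Using Jensen's inequality for the second, we get
$$\int\xi(1-\xi)\,d\varpi\ge\frac16,\qquad\int\xi'\,d\varpi\le\frac D{D+1+t}.$$
Since $\xi'=\xi/(1-t(1-\xi))$, we also have $\xi(1-\xi)\le\xi'/(4t)$. These three bounds force $3D\ge2t(D+1+t)$. However,
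$$3D-2t(D+1+t)=\frac5\omega-\frac4{\omega^2}-(1-\beta)(1+3\beta)<0,$$
because $5(1-\beta)<(1+3\beta)(1+\beta)^2$ for $\beta\ge1/3$. This contradiction proves (a). ∎

### 5.4 Proof of Theorem 4.7

Fix a small $\delta>0$, and take $C$ large in terms of $\delta$. Let $\mathcal A(X)=(\langle A_j,X\rangle)_j$. With probability $1-O(1/n)$, the following event $\mathcal F$ holds:

- $|\mathcal A(X)|^2=(1\pm\delta)N|X|^2$ for all $X$ of rank at most $2r$ (Candès and Plan, 2011).
- $|\epsilon|^2=(1\pm\delta)N\nu^2$ and $\|\mathcal A^*\epsilon\|\le C_0\nu\sqrt{N(d'+\log n)}$, by Gaussian concentration. Here $C_0$ is absolute.

**Nondegeneracy.** On $\mathcal F$, the inequality $\mathcal L(\hat X)\le\mathcal L(X^*)$ gives
$$|\hat X-X^*|=O\big(\nu\sqrt{r(d'+\log n)/N}\big)\le\delta\sigma_r.$$
So $\hat X$ has rank $r$. The gradient $G=\nabla\mathcal L(\hat X)$ obeys the same bound in operator norm, and $G\bar V=0$, $G^\top\bar U=0$.

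By the Eckart–Young theorem, $\hat X$ is a best rank-$r$ approximation of $\hat X-4G$. Hence $\langle G,X-\hat X\rangle\ge-\frac18|X-\hat X|^2$ for all $X$ of rank at most $r$. It follows that
$$f(Z)-f(\hat Z)\ge\tfrac14|UV^\top-\hat X|^2+\tfrac18|U^\top U-V^\top V|^2\ge c\,\sigma_rd(Z)^2.$$
The last step is the bound of Tu et al. (2016) recorded as (A.11) and (A.12) in Zhang et al. (2017). This proves uniqueness and Assumption 4.1.

**Genericity.** We use a dimension count. Suppose a semialgebraic family with fewer than $n$ parameters assigns to each parameter a proper algebraic subset of the data space of one batch. The data sets whose $n$ batches all lie in a common member then form a semialgebraic set of less than full dimension. Since the data have a density, this set has probability zero.

If Assumption 4.2(a) fails, some nonzero $Y=[G'\hat V;G'^\top\hat U]$ is orthogonal to every $g_i$. Take $(\hat Z,Y)$ as the parameter. The condition on a batch is nontrivial, because $\nabla\ell_i(\hat X)$ takes every matrix value as the batch varies.

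If Assumption 4.2(b) fails, then for some $v=[v_1;v_2]\ne0$ all vectors $\Pi\nabla_Z^2\ell_i(\hat Z)v$ lie in one affine plane. Take $\hat Z$, $v$ and the plane as the parameter, which has dimension at most $10rd'$. Changing $y_j$ moves the vector by a multiple of $\Pi[A_jv_2;A_j^\top v_1]$. As $A_j$ varies, these directions span a space of dimension at least $\min\{d_1,d_2\}-r\ge3$. So this condition is also nontrivial.

**The covariance of the $W_i$.** Let $\varrho=\mathcal A(\hat X)-y$ be the residual, so that $|\varrho|^2=(1+O(\delta))N\nu^2$. The space $\mathcal E=\{\mathcal A(\bar US\bar V^\top):S=S^\top\}$ has dimension $l=r(r+1)/2$, and it is orthogonal to $\varrho$ by optimality. For $a=\mathcal A(\bar US\bar V^\top)$,
$$\frac1n\sum_i\langle W_i,S\rangle^2=\frac{|\varrho|^2}{Nb}\,a^\top Da,\qquad D=\bigoplus_i\frac{\varrho_{I_i}\varrho_{I_i}^\top}{|\varrho|^2}.$$

An orthogonal transformation of the sample index preserves the law of the data, the event $\mathcal F$ and $\hat X$. Given $\mathcal F$, the orthogonal pair $(\varrho/|\varrho|,\mathcal E)$ is therefore uniformly distributed. In particular, $\operatorname{tr}D=1$ and $\|D\|=O(\log n/n)$ with probability $1-O(1/n)$. We may realize $\mathcal E$ as the range of $P_0\Gamma$, where $P_0$ projects onto $\varrho^\perp$ and $\Gamma$ is an independent $N\times l$ Gaussian matrix.

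For a fixed $D'\succeq0$, Bernstein's inequality and a net give, with probability $1-O(1/n)$,
$$\|\Gamma^\top D'\Gamma-(\operatorname{tr}D')I\|=O\big(|D'|\sqrt{l+\log n}+\|D'\|(l+\log n)\big).$$
Apply this to $P_0DP_0$ and to $P_0/N$. Our hypothesis on $n$ makes $(l+\log n)\log n/n$ small. So $a^\top Da=(1+O(\delta))|a|^2/N$ on $\mathcal E$, and hence

$$\frac1n\sum_i\langle W_i,S\rangle^2=(1+O(\delta))\frac{\nu^2}b|S|^2\quad\text{for all symmetric }S.\tag{5.7}$$

**The exponent.** By Lemma 5.4(a), the generator on $\mathcal K$ depends only on the form (5.7) and on the singular values of $\hat X$. Both expectations in (5.5) are averages of sums of squares of linear functions of $W$. Thus each is multiplied by $(1+O(\delta))\nu^2/b$ when $W$ is replaced by a random $W_i$. For $r\ge5$ and a small absolute $\delta$, the drift of $\log|T|$ therefore lies between $(r-4)\nu^2/(16b)$ and $r\nu^2/(3b)$. So does $\lambda$.

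For the last claim, Lemmas 5.4(b) and B.1 give a logarithmic $\Phi$ whose drift under $dT=B(dW)T$ is within $\epsilon/2$ of $\Lambda(\sigma)$. This drift depends continuously on the covariance and on the singular values. For small $\delta$, its drift under (4.1), multiplied by $b/\nu^2$, is within $\epsilon$ of $\Lambda(\sigma)$ everywhere. The same then holds for $b\lambda/\nu^2$. ∎

## 6 Conclusions

In noisy factored matrix sensing, long epochs can undo variance reduction, however small the step size. We determined the ranks at which this happens and the critical epoch length.

The results have three limits. The admissible step size and the constants in Theorem 4.5 depend on the data, so we do not claim to match the dimension factors in the bound of Zhang et al. (2017). Theorem 4.4(b) excludes a small set of step sizes and exponentially long epochs. In rank four with equal singular values, $\Lambda=0$, and we do not determine the sign of $\lambda$ for a finite sample.

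## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 5.1

Let $e_s$ be the normal coordinate of the rotated snapshot, so that $|e_s|=d(\tilde Z^s)$. An epoch acts on $e_s$ by one of finitely many smooth maps. Each fixes $0$ and has the corresponding $M$ as its derivative.

(a) By compactness, $\sup_{|e|=1}\mathbb E\log(|Me|+\delta)\le-c<0$ for some $\delta>0$. In a small ball,
$$\log|e_{s+1}|-\log|e_s|\le\log(|Me_s|/|e_s|+\delta).$$
The right side is bounded and has conditional mean at most $-c$. By Azuma's inequality, its partial sums stay below $A-cs/2$ with probability tending to one as $A\to\infty$. On this event, a small enough $e_0$ never leaves the ball and converges linearly.

(b) In a small punctured ball, the increments of $\log|e_{jS}|$ are bounded and have conditional mean at least some $c>0$. By the strong law for martingales, the sequence almost surely cannot remain in this punctured ball from any time on. ∎

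### A.2 Proof of Lemma 5.2

Consider Algorithm 1 at a time $t<\theta$, and denote the next values by primes. The noise (5.4) has mean zero and satisfies $|\zeta_i|\le C|v|$.

We have $\nabla f(Z)=\nabla^2f(\pi(Z))x+O(|x|^2)$, and the first term is normal to $\mathcal M$. Hence $D\pi(Z)\nabla f(Z)=O(|x|^2)$. Also $\langle x,\nabla f(Z)\rangle\ge\frac34\mu|x|^2$ for small $\rho_0$. Taylor expansion gives

$$\begin{aligned}
v'-v&=-\eta D\pi(Z)\zeta_i+O(\eta|x|^2+\eta^2|v|^2),\\
D\pi(Z)\zeta_i&=PE_i(v+x)+O(|v|^2),\\
|x'|^2-|x|^2&=-2\eta\langle x,\nabla f(Z)+\zeta_i\rangle+O(\eta^2|v|^2).
\end{aligned}$$

For (5.1), the first two lines hold without error terms, with $P$ in place of $D\pi(Z)$. The third holds with $Hx$ in place of $\nabla f(Z)$. Expanding $\phi(v')$ to third order proves (b).

For Algorithm 1, $|x|^2/|v|\le2\rho_0$ is small and $|v|$ is bounded. The displayed lines then give

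$$\mathbb E_tu'\le(1-\eta\mu)u+C\eta^2,\qquad|u'-u|\le C(\eta\sqrt u+\eta^2)\tag{A.1}$$

for $u=q$ in both processes, and for $u=|x|^2$ in Algorithm 1. Summing the first inequality proves the second claim of (a).

For small $c$, Hoeffding's lemma gives $\mathbb E_te^{c(u'-u)/\eta}\le\exp(-c\mu u/2+C\eta)$. Hence $\mathbb E_te^{cu'/\eta}\le e^{cu/\eta}+C\eta$. Each $u$ starts at no more than a quarter of its stopping level. Optional stopping and Markov's inequality now prove the first claim of (a).

Finally, (A.1) implies $\mathbb E_tu'^2\le(1-\eta\mu)u^2+C\eta^3$, which proves (c). ∎

### A.3 Proof of Lemma 5.3

Start the clock at the conditioning time, and normalize $|v_0|^2+|x_0|^2=1$. Then
$$z_j=(I-\eta H)^jz_0-\eta\sum_{l<j}(I-\eta H)^{j-1-l}E_{i_l}(v_l+x_l),$$
and the summands are martingale differences. Fix $p\ge2$. Burkholder's and Gronwall's inequalities give $\|z_j\|_p\le C$ for $j\le\eta^{-2}$. Projecting onto $\mathcal N$ and $\mathcal K$ gives

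$$\|x_j\|_p\le C\big((1-\eta\mu)^j+\sqrt\eta\big),\qquad\|v_j-v_0\|_p\le C\eta\sqrt j.\tag{A.2}$$

This proves (b). When $z_0=e$, we also get $\mathbb E|x_{j+1}|^2\le(1-\eta\mu)^2\mathbb E|x_j|^2+C\eta^2|e|^2$, and (a) follows by induction.

For (c), we have $|v_0|\asymp1$. Let
$$Y=-\eta\sum_{l<k}(I-\eta H)^{k-1-l}P_\perp E_{i_l}v_0.$$
By (A.2) and Burkholder's inequality, $\|x_k-Y\|_p\le C\eta^{3/2}\sqrt k\le C\eta^{19/20}$. Taking $p=40$ gives $\mathbb P(|x_k-Y|>\eta^{9/10})\le C\eta^2$.

By Assumption 4.2(b) and compactness, the third largest eigenvalue of the covariance of $\Pi E_iv_0$ is bounded below. Project onto its top three eigenvectors. For $j\le c_0/\eta$ with $c_0$ small, $(I-\eta H)^j$ is close to the identity. So the last $\lfloor c_0/\eta\rfloor$ summands of $Y/\eta$ project to independent, bounded, centered vectors in $\mathbb R^3$ with covariance at least $cI$.

Condition on the other summands and apply Lemma B.3 with radius $Cu/\sqrt\eta$. The resulting probability is $O(u^3)$. Since $u\sqrt\eta\ge\eta^{9/10}$ and $\eta^2\le u^3$, this proves (c). ∎

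### A.4 Proof of Lemma 5.4

(a) The map $Y\mapsto\frac12\Sigma^{-1/2}(\hat Z^\top Y-Y^\top\hat Z)\Sigma^{-1/2}$ has kernel $\mathcal N$. Since $\hat Z^\top\hat Z=2\Sigma$, it sends $\hat Z\Omega$ to $T=J-J^\top$, where $J=\Sigma^{1/2}\Omega\Sigma^{-1/2}$. Entrywise, $J_{jk}=a_{jk}T_{jk}$. Since $\hat Z^\top g_i=2\Sigma^{1/2}W_i\Sigma^{1/2}$, it sends $E_i(\hat Z\Omega)=g_i\Omega$ to $W_iJ-J^\top W_i$.

(b) Let $e_j$ denote the standard basis of $\mathbb R^r$, and let $F_{jk}=e_je_k^\top-e_ke_j^\top$. The operator $B(e_je_j^\top+e_ke_k^\top)$ is diagonal in this basis, with simple top eigenvalue on $F_{jk}$. So a nonzero invariant subspace contains some $F_{jk}$. For $l\notin\{j,k\}$, we have $B(e_je_l^\top+e_le_j^\top)F_{jk}=a_{jk}F_{lk}$. The subspace therefore contains every basis element.

(c) On $\mathbb V$, equation (4.1) is block triangular and leaves $P_\perp v$ fixed. Its top exponent is thus $\max\{\lambda,0\}=\lambda$, and it preserves $\mathcal C_\gamma$. Let $L$ be the subspace of Lemma B.1. By Assumption 4.2(a) the $W_i$ span the symmetric matrices, so (b) gives $L\cap\mathcal K=\{0\}$.

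If $v\in L$, then $PE_iv\in L\cap\mathcal K=\{0\}$. As $E_i$ is self-adjoint, $v$ is orthogonal to every $g_i\Omega$. The span of these vectors contains $\mathcal O$, by Assumption 4.2(a) and $r\ge2$. Hence $\Pi v=0$. If also $v\in\mathcal C_\gamma$, then $v\in\mathcal K$, and so $v=0$. Lemma B.1 now applies. ∎

## B Auxiliary Lemmas

**Lemma B.1.** Consider a linear equation $dv=\sum_jC_jv\,d\beta_j$ with flow $\Psi_t$, generator $\mathcal G$ and top exponent $\lambda=\lim_tt^{-1}\mathbb E\log\|\Psi_t\|$. We use the following facts from Furstenberg and Kifer (1983). The vectors that grow at a rate below $\lambda$ form a proper invariant subspace $L$. Every other vector almost surely grows at rate $\lambda$. For a block triangular equation, $\lambda$ is the largest exponent of a diagonal block.

It follows that $L$ is invariant under each $C_j$. Moreover, let $\mathcal C$ be a closed cone preserved by the flow, with $\mathcal C\cap L=\{0\}$.

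(i) Every logarithmic $\phi$ satisfies $\inf\mathcal G\phi\le\lambda\le\sup\mathcal G\phi$. Also $\int\mathcal G\phi\,d\varpi=\lambda$ for every stationary law $\varpi$ of the direction that is supported in $\mathcal C$.

(ii) For each $\epsilon>0$, some logarithmic $\Phi$ satisfies $\mathcal G\Phi\le\lambda+\epsilon$ everywhere and $\mathcal G\Phi\ge\lambda-\epsilon$ on $\mathcal C$.

*Proof.* For $v\in L$, the component of $\Psi_tv$ orthogonal to $L$ vanishes. So does its quadratic variation, which gives $C_jv\in L$. Part (i) is the Furstenberg–Khasminskii formula. It follows from Itô's formula, since the martingale part of $\phi(\Psi_tv)$ has quadratic variation $O(t)$.

For (ii), let $\Phi(v)=\frac1s\int_0^s\mathbb E\log|\Psi_tv|\,dt$. This function is logarithmic, and $\mathcal G\Phi(v)=\frac1s\mathbb E\log(|\Psi_sv|/|v|)$. The upper bound for large $s$ follows from the definition of $\lambda$. Suppose the lower bound failed along unit vectors $v_j\in\mathcal C$ with $s_j\to\infty$. A weak limit of the time-averaged laws of the direction would then be stationary, be supported in $\mathcal C$, and satisfy $\int\mathcal G\log|\cdot|\,d\varpi\le\lambda-\epsilon$. This contradicts (i). ∎

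**Lemma B.2** (Cartan's estimate; Levin, 1996, Lecture 11). Let $g$ be a polynomial with $g(0)=1$ and $|g|\le e^A$ on the complex disc of radius $12h$. There is an absolute constant $C$ such that, for $u\ge0$, the set $\{\eta\in[h,2h]:\log|g(\eta)|<-(C+u)A\}$ has measure at most $Che^{-u}$.

**Lemma B.3** (Esseen, 1966). Consider $k$ independent centered vectors in $\mathbb R^3$ with norms at most $C$ and covariances at least $cI$. Their sum lies in any given ball of radius $R\ge1$ with probability at most $C'R^3k^{-3/2}$, where $C'$ depends only on $c$ and $C$.

This follows from Esseen's concentration inequality, because the characteristic function of the sum is bounded by $\exp(-c'k|\xi|^2)$ near $\xi=0$.
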